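\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\bpi}{\boldsymbol{\pi}}

\title{Well-Posedness of the Elephant Replica Mean-Field Process\\ by a Single Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Najman, Papageorgiou and da Silveira proved global existence, uniqueness in law
and non-explosion for the nonlinear replica mean-field process of a ring of
spiking neurons with Elephant reinforcement and a bounded hard-threshold firing
rate. We give a simpler proof, valid for the same parameters and for arbitrary
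initial laws. The solution is written down as a Wild sum, and one induction
shows both that this sum is self-consistent and that no other solution exists.
The argument uses no coupling, Lipschitz estimate, fixed-point theorem or
continuation in time, and the series is never differentiated. We also include
a short proof that the invariant laws are exactly those carried by states of
zero potential.
\end{abstract}

\section{Introduction}

The readiness of a neuron to fire is shaped by the spikes it has already
emitted. Papageorgiou \cite{Papageorgiou} modelled this effect by equipping the
interacting neurons of Galves and L\"ocherbach \cite{GL} with a memory variable
that moves like the Elephant random walk of Sch\"utz and Trimper \cite{ST}.
Najman, Papageorgiou and da Silveira \cite{NPS} then studied a bounded-rate
version on a ring, together with its replica mean-field (RMF) dynamics in the
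sense of Baccelli and Taillefumier \cite{BT}. In these dynamics a neuron
receives Poisson input at a rate set by the laws of its two neighbours.

The main analytical result of that work, \cite[Theorem~4.1]{NPS}, states that
the nonlinear RMF process exists for all times, is unique in law and does not
explode. Its proof builds the processes with prescribed input rates and couples
two of them to obtain a contraction estimate. Banach's theorem is then applied
in $L^\infty$ on intervals shorter than $1/2$, and the local solutions are
joined together.

Nonlinear jump processes have also been treated in general settings, going back
to Ueno \cite{Ueno} and Tanaka \cite{Tanaka}. Monmarch\'e
\cite[Proposition~2]{Monmarche} handles bounded jump mechanisms that are
Lipschitz in total variation, again by a coupling and a fixed point. Mach,
Sturm and Swart \cite[Theorems~1 and~6]{MSS} solve a broad class of mean-field
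equations through a random tree and prove uniqueness separately.

The method closest to ours comes from kinetic theory. Wild \cite{Wild} solved
the Boltzmann equation for Maxwellian molecules with cutoff by a series with
geometric weights, which McKean \cite{McKean} interpreted probabilistically.
The usual treatment has two parts. One checks that the series solves the
equation, and one shows that every solution lies above its partial sums and
hence, by comparing masses, equals it; see for instance
\cite[Section~2.3]{Dolera}. The second part is a nonlinear form of Feller's
minimal-solution argument \cite{Feller}. Both the series and this comparison
are borrowed here.

The present article adds two observations. First, the RMF equation has Wild's
form, because an input can be produced by sampling the state of a neighbour and
testing whether it is above threshold. Second, the comparison proves existence
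as well as uniqueness. If the series is used to prescribe the input rates, the
laws of the resulting neurons lie above the same partial sums, by the same
induction, and so they equal the series. The equation and the process are thus
obtained together, without substituting the series into the equation to check
it.

Section~\ref{sec:rmf} contains the complete proof, which assumes only
elementary properties of the Poisson process. Section~\ref{sec:invariant}
recovers the accompanying description of the invariant measures. The results
of \cite{NPS} on the finite network are independent of these statements and are
not revisited.

\section{The nonlinear RMF process}
\label{sec:rmf}

Fix $N\geq3$, $\alpha\geq0$, $\gamma>0$ and $p\in[0,1]$. The neuron types are
$i=1,\ldots,N$, counted modulo $N$. A neuron has a potential $v$, a
reinforcement variable $s$ and a counter $k$, and its state lies in the
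countable set
\[
E=\{(v,s,k)\in\mathbb Z^3:\ v\geq0,\ k\geq1,\ |s|\leq k\}.
\]
Its firing rate and reinforcement probabilities are
\[
\lambda(v,s,k)=\mathbf 1_{\{v>\alpha s^+\}},
\qquad
q^{\xi}(s,k)=\frac12+\xi\,\frac{2p-1}{2}\,\frac sk,
\quad \xi=\pm1,
\]
where $s^+=\max\{s,0\}$. Measures on $E$ are treated as row vectors, so that
$\rho f=\int f\,d\rho$. Bold letters denote families of $N$ measures, and
inequalities between them are read entry by entry.

\subsection{Nonlinear generator}

A neuron receiving input at rate $a\in[0,2]$ has generator
\begin{align*}
G_af(v,s,k)={}&
\gamma\mathbf 1_{\{v>0\}}\bigl[f(0,s,k)-f(v,s,k)\bigr]
+a\bigl[f(v+1,s,k)-f(v,s,k)\bigr]\\
&+\lambda(v,s,k)\sum_{\xi=\pm1}q^\xi(s,k)
\bigl[f(0,s+\xi,k+1)-f(v,s,k)\bigr].
\end{align*}
For $\bsig\in\mathcal P(E)^N$, the RMF generator of type $i$ is
\[
\mathcal A_{i,\bsig}=G_{a_i(\bsig)},
\qquad
a_i(\bsig)=\sigma_{i-1}\lambda+\sigma_{i+1}\lambda\in[0,2].
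\]

Fix initial laws $\bmu_0\in\mathcal P(E)^N$. By a \emph{flow} we mean a map
$[0,\infty)\to\mathcal P(E)^N$ with measurable entries. A flow $\brho$ is
\emph{driven by} a flow $\bsig$ if
\begin{equation}
\label{eq:weak}
\rho_i(t)f=\mu_{i,0}f+\int_0^t\rho_i(u)\,\mathcal A_{i,\bsig(u)}f\,du
\end{equation}
for all $i$, all $t\geq0$ and all bounded $f$. The nonlinear RMF equation asks
for a flow driven by itself. Measurability is no restriction, since
\eqref{eq:weak} makes the entries of $\brho$ continuous.

The rates in $G_a$ add up to at most $c:=\gamma+3$. Therefore
\[
P_a=\mathrm{Id}+c^{-1}G_a
\]
is a stochastic matrix, and it is affine in $a$. For families of finite
nonnegative measures, set
\[
(\brho\circ\bsig)_i
=\sum_{y\in E}\frac{\sigma_{i-1}(y)+\sigma_{i+1}(y)}{2}\;\rho_iP_{2\lambda(y)}.
\]
This product is bilinear with nonnegative coefficients, and hence nondecreasing
in each factor. When $\bsig\in\mathcal P(E)^N$, the weights in the sum form a
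probability under which $2\lambda$ has mean $a_i(\bsig)$, so
\begin{equation}
\label{eq:product}
(\brho\circ\bsig)_i=\rho_iP_{a_i(\bsig)}
=\rho_i+c^{-1}\rho_i\mathcal A_{i,\bsig}.
\end{equation}
In particular, $\mathcal P(E)^N$ is closed under the product.

By \eqref{eq:product}, equation \eqref{eq:weak} is the integrated form of
$\brho'+c\brho=c\,\brho\circ\bsig$. Using the integrating factor $e^{ct}$ for
each bounded test function, we see that $\brho$ is driven by $\bsig$ if and
only if
\begin{equation}
\label{eq:mild}
\boxed{\;
e^{ct}\brho(t)=\bmu_0+\int_0^t ce^{cu}\,\brho(u)\circ\bsig(u)\,du,
\qquad t\geq0.\;}
\end{equation}

\subsection{Non-explosion}

Given a flow $\bsig$, let $X^{\bsig}=(X^{\bsig}_1,\ldots,X^{\bsig}_N)$ denote
independent Markov jump processes with initial laws $\mu_{i,0}$ and
time-dependent generators $\mathcal A_{i,\bsig(t)}$. Such a family is a
\emph{nonlinear RMF process} if $X_i^{\bsig}(t)$ has law $\sigma_i(t)$ for all
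$i$ and $t$. We recall the standard construction of $X^{\bsig}$ by
uniformization \cite{Jensen}.

\begin{proposition}
\label{prop:clock}
For every flow $\bsig$, the family $X^{\bsig}$ exists, is unique in law and is
non-explosive. The laws $\rho_i(t)$ of $X_i^{\bsig}(t)$ form a flow driven by
$\bsig$.
\end{proposition}

\begin{proof}
Independently for each $i$, draw an initial state from $\mu_{i,0}$ and run a
Poisson clock of rate $c$. When the clock rings at time $u$, take one step with
the matrix $P_{a_i(\bsig(u))}$. By thinning, a jump from $x$ to $y\neq x$
occurs at rate $cP_{a_i(\bsig(u))}(x,y)=\mathcal A_{i,\bsig(u)}(x,y)$, as
required. The rates of a jump process specify the conditional law of each
successive jump time and position, so the law is unique. There is no explosion,
because the clock rings finitely often in bounded time.

With probability $e^{-ct}$ there is no ring in $[0,t]$. Otherwise the last ring
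falls in $du$ with probability $ce^{-c(t-u)}du$. Given that it is at $u$, the
earlier rings are still Poisson of rate $c$, so the state just before it has
law $\rho_i(u)$. Thus
\[
\rho_i(t)=e^{-ct}\mu_{i,0}
+\int_0^tce^{-c(t-u)}\rho_i(u)P_{a_i(\bsig(u))}\,du,
\]
which is \eqref{eq:mild}.
\end{proof}

\subsection{Existence and uniqueness}

We can now prove \cite[Theorem~4.1]{NPS}, with a formula for the solution.

\begin{theorem}
\label{thm:main}
For every $\bmu_0\in\mathcal P(E)^N$, exactly one family of laws
$\bmu(t)\in\mathcal P(E)^N$, $t\geq0$, satisfies
\[
\mu_i(t)f=\mu_{i,0}f+\int_0^t\mu_i(u)\,\mathcal A_{i,\bmu(u)}f\,du
\]
for all $i$, all $t\geq0$ and all bounded $f:E\to\mathbb R$. It is given by
\eqref{eq:wild} below.

A nonlinear RMF process $X_i=(V_i,S_i,K_i)$, $i=1,\ldots,N$, with these initial
laws exists, is unique in law and is non-explosive. The law of $X_i(t)$ is
$\mu_i(t)$, and the mean firing rates are
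\[
\beta_i(t):=\mu_i(t)\lambda=\mathbb P\bigl(V_i(t)>\alpha S_i^+(t)\bigr).
\]
\end{theorem}

\begin{proof}
\textbf{Step 1: The Wild sum.}
Put $z(t)=1-e^{-ct}$ and define
\begin{equation}
\label{eq:wild}
\boxed{\;
\bnu^0=\bmu_0,
\qquad
\bnu^{r+1}=\frac1{r+1}\sum_{l+m=r}\bnu^l\circ\bnu^m,
\qquad
\bmu(t)=e^{-ct}\sum_{r\geq0}z(t)^r\bnu^r.\;}
\end{equation}
Each $\bnu^{r+1}$ is an average of $r+1$ products, so every $\bnu^r$ lies in
$\mathcal P(E)^N$. The weights $e^{-ct}z(t)^r$ sum to one, so $\bmu$ is a flow.

\medskip
\noindent
\textbf{Step 2: A flow driven either by itself or by $\bmu$ equals $\bmu$.}
Let $\brho$ be driven by $\bsig$, where $\bsig=\brho$ or $\bsig=\bmu$. We show
by induction on $n$ that
\begin{equation}
\label{eq:lower}
e^{ct}\brho(t)\geq\sum_{r<n}z(t)^r\bnu^r
\qquad\text{for all }t\geq0.
\end{equation}
For $n=0$ the sum is empty. If \eqref{eq:lower} holds for $n$, then $\bsig$
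obeys the same bound, by hypothesis when $\bsig=\brho$ and by \eqref{eq:wild}
when $\bsig=\bmu$. Insert both bounds in \eqref{eq:mild}, use
$z'(u)=ce^{-cu}$, and discard the nonnegative terms with $l+m\geq n$:
\begin{align*}
e^{ct}\brho(t)
&=\bnu^0+\int_0^t\bigl(e^{cu}\brho(u)\bigr)\circ\bigl(e^{cu}\bsig(u)\bigr)\,z'(u)\,du\\
&\geq\bnu^0+\sum_{l+m<n}\frac{z(t)^{l+m+1}}{l+m+1}\;\bnu^l\circ\bnu^m
=\sum_{r<n+1}z(t)^r\bnu^r.
\end{align*}
This closes the induction. Letting $n\to\infty$ gives $\rho_i(t)\geq\mu_i(t)$.
Both are probability measures, so they are equal.

\medskip
\noindent
\textbf{Step 3: Conclusion.}
By Proposition~\ref{prop:clock}, the laws of the non-explosive family
$X^{\bmu}$ are driven by $\bmu$, and by Step~2 they equal $\bmu$. Hence
$X^{\bmu}$ is a nonlinear RMF process and $\bmu$ solves the equation. Any
solution is driven by itself, so it equals $\bmu$ by Step~2. Finally, if
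$X^{\bsig}$ is a nonlinear RMF process, then $\bsig$ is a solution by
Proposition~\ref{prop:clock}. Thus $\bsig=\bmu$, and $X^{\bsig}$ has the law of
$X^{\bmu}$.
\end{proof}

\begin{remark}
The terms with $r\geq n$ in the series for $\mu_i(t)$ have total mass exactly
$(1-e^{-ct})^n$, which gives the truncation error. If all the initial laws
coincide, the recursion shows that $\nu_i^r$ does not depend on $i$. The
spatial homogeneity result \cite[Proposition~4.3]{NPS} can therefore be read
off \eqref{eq:wild}.
\end{remark}

\section{Invariant measures}
\label{sec:invariant}

A family $\bpi\in\mathcal P(E)^N$ is invariant if the solution started from it
is constant. By Theorem~\ref{thm:main}, this happens exactly when
$\pi_i\mathcal A_{i,\bpi}f=0$ for all $i$ and all bounded $f$. The next result
and the idea of its proof are from \cite[Section~5]{NPS}. Our only change is to
test against $1/k$, which removes a truncation and a passage to the limit.

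\begin{theorem}
A family $\bpi\in\mathcal P(E)^N$ is invariant if and only if $\pi_i(v=0)=1$
for every $i$. In that case all the mean firing rates $\pi_i\lambda$ vanish.
\end{theorem}

\begin{proof}
Let $\bpi$ be invariant. For $f=1/k$ we have
\[
\mathcal A_{i,\bpi}f=-\frac{\lambda}{k(k+1)},
\]
so $\lambda=0$ holds $\pi_i$-almost surely for every $i$. All the input rates
$a_i(\bpi)$ then vanish. For $g=\mathbf 1_{\{v>0\}}$ it follows that
$\mathcal A_{i,\bpi}g=-\gamma g$ holds $\pi_i$-almost surely, whence
$\pi_i(v>0)=0$.

Conversely, suppose that every $\pi_i$ is carried by $\{v=0\}$. Since
$\lambda=0$ on this set, the input rates vanish. All the rates in
$\mathcal A_{i,\bpi}$ are then zero on $\{v=0\}$, and $\bpi$ is invariant.
\end{proof}

\section{Discussion}

Proposition~\ref{prop:clock} plays the role of the first step of the proof in
\cite{NPS}. The self-consistency map, the coupling, the contraction and the
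extension in time are all replaced by the product $\circ$, the formula
\eqref{eq:wild} and the bound \eqref{eq:lower}.

There is a further saving over the other standard routes. A fixed point on
firing rates produces a process, whereas Picard iteration in $\ell^1(E)^N$ or
the classical treatment of the Wild sum produces a solution of the equation. To
obtain both halves of Theorem~\ref{thm:main} from either starting point, one
ordinarily adds a uniqueness theorem for the linear equation \eqref{eq:weak},
which identifies a solution with the laws of the process it drives. Here the
two cases of Step~2 give existence, uniqueness and this identification in one
computation.

The proof of Theorem~\ref{thm:main} uses two features of the model: the total
jump rate is bounded, and the generator is affine in the laws of the
neighbours. It therefore applies unchanged to any firing rate
$\lambda:E\to[0,1]$, with $\beta_i(t)=\mathbb E\,\lambda(X_i(t))$. Like the
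theorem it reproves, it does not address unbounded rates or the convergence of
the finite replica system to the nonlinear process.

\end{document}
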